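\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\setlist[enumerate]{label=(\roman*),leftmargin=*,itemsep=3pt}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\ba}{\mathbf a}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}

\title{\textbf{Selecting a Sovereign Benchmark}\\[0.3em]
\textbf{Long-Run Adoption Beyond Logit Choice}}
\author{Claude}
\date{Autonomous unpublished manuscript}

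\begin{document}
\maketitle

\begin{abstract}
Institutions choose whether to use a government claim as their benchmark. The benefit is proportional to the share of users, and their fixed, unequal costs have a single-peaked density. Dong and Wu (2026) show that high adoption is feasible above a quality level $b_f$ and is selected by logit revision above a higher level $b_p$. We solve the selection problem for every monotone choice rule whose mistake probabilities vanish at positive, finite exponential rates, including probit and uniform mutation. The population may grow and the noise may vanish at any relative speed. Each rule has a unique threshold, at which two optimal transport problems have equal value. These values are also the exponents of the waiting times for launch and collapse. If mistakes in the two directions have the same rates, the threshold lies strictly between $\max\{b_f,\frac45b_p\}$ and $\min\{2b_f,\frac43b_p\}$. None of the four constants can be improved.
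\end{abstract}

\section{Introduction}

A government bond becomes a benchmark when enough institutions organize their collateral and hedging operations around it. Each institution gains more from doing so when others do the same, so one bond can end up widely used or ignored. \citet{DW} model this as an adoption game among institutions with different operating costs. They find that a network of users can exist once the quality of the claim reaches a level $b_f$. Their central result is that logit revision selects this network in the long run only above a second level $b_p$, with $b_f<b_p<2b_f$.

As they point out, the second threshold is tied to their selection mechanism. Logit choice makes the stationary distribution a Gibbs measure, and $b_p$ is read off from its potential. An issuer is unlikely to know the form of institutions' mistakes, however. Under probit choice or uniform mutation, the revision process with unequal costs is in general not reversible, and the Gibbs formula is lost. Nor is the adoption share a Markov process, since it matters which institutions are the current users. We ask whether a selection threshold survives, where it lies, and how far it can be from $b_p$.

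Our first result answers the first two questions, under the same single-peaked costs, for every monotone rule whose mistake probabilities have positive, finite exponential rates. To launch a network, some institutions must join while it is too small to repay them. The likeliest launch uses the best order of entry, which solves an optimal transport problem between costs and places in the queue. Collapse is governed by a second problem of the same kind. High adoption is selected when collapse is the harder transition, and this happens exactly above a single quality level. The result needs no relation between population size and noise. It also holds at each sufficiently small fixed noise level, up to any prescribed error in the adoption share. The two transport values give the exponential order of the waiting times as well.

We next solve the transport problems when the mistake rate is convex or concave in the payoff loss. The graph of marginal cost less network benefit has a hump below the critical mass and a trough above it. Logit compares their areas. Probit compares the integrals of their squares. Uniform mutation compares the height of the hump with the depth of the trough.

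Our last main result bounds the effect of the rule. Call a rule unbiased if equally costly mistakes have the same exponential rate in both directions. Every such rule has a threshold strictly between $\frac45b_p$ and $\frac43b_p$, and strictly between $b_f$ and $2b_f$. All four constants are best possible. An issuer who relies on the logit calculation is therefore protected against every unbiased rule by a quality margin of one third, and no smaller margin works for all cost distributions.

\paragraph{Related literature.}
Selection by rare mistakes goes back to \citet{KMR} and \citet{Young}, and its logit version to \citet{Blume93}. \citet{BL} show that unrestricted mistake rates can select any strict equilibrium. For a homogeneous population with two actions, \citet{Blume03} and \citet{Sandholm} treat general choice rules. The latter covers all simultaneous limits in population and noise, shows that rules can disagree, and gives a condition for robust selection. We follow this work in describing a rule by its mistake rates. Its proofs use a birth--death structure that fixed cost differences destroy.

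With several state variables, \citet{Staudigl} solves asymmetric binary coordination games by optimal control. \citet{SS} develop the control approach for many actions, sending noise to zero before the population grows. \citet{Neary} and \citet{MFZ} study mutations in populations with two types. The cheapest paths in the latter paper already let the more reluctant type err first, a pattern that reappears in our concave case. These models have a fixed number of types. Here every institution can be its own type, and the estimates must be uniform in their number. For the reversible random-field Curie--Weiss model, which corresponds to logit choice, \citet{BBI} obtain transition times at fixed temperature that are much more precise than our exponents.

Several of our tools are borrowed. Comparing the costs of leaving two basins is the method of \citet{FW} and \citet{Ellison}, and the finite-horizon approximation is of the kind in \citet{BW}. For deterministic threshold models, \citet{CFD} write least-cost intervention as a minimization over activation orders, and \citet{CGRV} solve a partial-incentive problem on complete graphs. The plan that solves our concave case is the nested matching of \citet{McCann}, or the excursion coupling of \citet{Juillet}. Our contributions are the selection theorem for a continuous cost distribution in the joint limit, the resulting threshold formulas, and the sharp bounds across rules.

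Section~\ref{sec:env} describes the model, and Section~\ref{sec:barriers} introduces the transport problems. Section~\ref{sec:selection} contains the selection results. Section~\ref{sec:policy} applies them to debt supply and transfers. Appendix~\ref{app} gives the proofs.

\section{Environment}\label{sec:env}

\paragraph{Institutions.}
The game is that of \citet{DW}. There are $n$ institutions with fixed costs $0\le c_1\le\dots\le c_n$, whose dependence on $n$ we suppress. A profile is $\ba\in\{0,1\}^n$, where $a_i=1$ denotes adoption, and $A_n=\frac1n\sum_ia_i$. At benchmark quality $b>0$, institution $i$ gains
\[
 g_i(\ba)=\frac bn\sum_{j\ne i}a_j-c_i
\]
from adopting. Let $F_n$ be the empirical distribution function of costs.

\begin{assumption}[Costs]\label{ass:costs}
We have $\sup_c|F_n(c)-F(c)|\to0$, where $F$ has a continuous density $f$ on $[0,\infty)$ with $f(0)=0$. On $(0,\infty)$ the density is positive and continuously differentiable, with $f'>0$ below some positive mode and $f'<0$ above it.
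\end{assumption}

This allows the quantile costs used by Dong and Wu. It also holds almost surely when costs are drawn independently from $F$.

\paragraph{Revisions.}
Institutions revise at the rings of independent Poisson clocks of rate one. A revising institution with gain $g$ adopts with probability $\sigma_\eta(g)$, where $\eta>0$ indexes noise.

\begin{assumption}[Choice rule]\label{ass:rule}
Each $\sigma_\eta:\R\to(0,1)$ is nondecreasing. For every loss $d>0$, the \emph{mistake rates}
\[
 \psi_\up(d)=-\lim_{\eta\to0}\eta\log\sigma_\eta(-d),\qquad
 \psi_\dn(d)=-\lim_{\eta\to0}\eta\log\bigl(1-\sigma_\eta(d)\bigr)
\]
exist and lie in $(0,\infty)$.
\end{assumption}

Set both rates to zero for $d\le0$. They are nondecreasing but need not be continuous. The rule is \emph{unbiased} if $\psi_\up=\psi_\dn$, and we then write $\psi$ for the common rate. Three standard rules are unbiased:
\begin{enumerate}
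\item logit, $\sigma_\eta(g)=(1+e^{-g/\eta})^{-1}$, with $\psi(d)=d$;
\item probit, the standard normal distribution function at $g/\sqrt\eta$, with $\psi(d)=d^2/2$;
\item uniform mutation, which takes a strictly worse action with probability $\frac12e^{-1/\eta}$ and breaks ties evenly, with $\psi(d)=1$.
\end{enumerate}
The profile $\ba(t)$ is an irreducible Markov chain. Its stationary distribution is $\mu_{n,\eta}$. The \emph{joint limit} means $n\to\infty$ and $\eta\to0$ at arbitrary relative speeds.

\section{Adoption barriers and resistance}\label{sec:barriers}

Write $Q=F^{-1}$ and $\Ccal(A)=\int_0^AQ(u)\dd u$. Continuum equilibria solve $A=F(bA)$, and the potential is $\Pcal(A;b)=bA^2/2-\Ccal(A)$. We use the following facts from \citet[Theorems 1 and 3 and their proofs]{DW}.

The ratio $Q(A)/A$ diverges at $0$ and $1$. It falls strictly to a minimum $b_f$ at a share $A_f$ and rises strictly afterward. Hence for $b>b_f$ the equilibria are $0$, a critical mass $A_-(b)<A_f$, and a high share $A_+(b)>A_f$. Both branches are continuous and tend to $A_f$ as $b\downarrow b_f$. As $b$ grows, $A_+$ increases and $A_-$ decreases to zero. The logit threshold is
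\begin{equation}\label{eq:bp}
 b_p=\min_{0<A<1}\frac{2\Ccal(A)}{A^2}.
\end{equation}
It solves $\Pcal(A_+(b);b)=0$. The unique maximizer of the potential is $0$ for $b<b_p$ and $A_+(b)$ for $b>b_p$.

Fix $b>b_f$ and let
\[
 G(A)=Q(A)-bA
\]
be the loss of the marginal adopter. It is positive on $(0,A_-)$, negative on $(A_-,A_+)$, and positive on $(A_+,1)$. The hump on the first interval obstructs a launch, and the trough on the second obstructs a collapse. For an interval $I$, let $\Pi(I)$ be the set of measures on $I\times I$ whose two marginals are Lebesgue measure on $I$.

\begin{definition}[Resistances]
For $b>b_f$, the resistances to launch and to collapse are
\begin{align*}
 R_\up(b)&=\inf_{\pi\in\Pi([0,A_-])}\int\psi_\up\bigl(Q(u)-bt\bigr)\dd\pi(t,u),\\
 R_\dn(b)&=\inf_{\pi\in\Pi([A_-,A_+])}\int\psi_\dn\bigl(bt-Q(u)\bigr)\dd\pi(t,u).
\end{align*}
\end{definition}

A plan $\pi$ has the institution of cost rank $u$ switch when the network has size $t$. The integral adds up the mistake rates of those switches that go against the mover's interest.

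To evaluate the resistances, let $I_\up=[0,A_-]$ and $I_\dn=[A_-,A_+]$. For $\ast\in\{\up,\dn\}$, define the height of the barrier and its width at level $z$ by
\[
 h_\ast=\max_{I_\ast}|G|,\qquad
 w_\ast(z)=\text{length of }\{A\in I_\ast:|G(A)|>z\}.
\]

\begin{proposition}[Convex and concave mistake rates]\label{prop:closed}
Under Assumptions~\ref{ass:costs} and~\ref{ass:rule}, for $b>b_f$ and $\ast\in\{\up,\dn\}$,
\[
 R_\ast(b)=
 \begin{cases}
 \displaystyle\int_{I_\ast}\psi_\ast\bigl(|G(A)|\bigr)\dd A,&\text{if $\psi_\ast$ is convex on $\R$},\\[12pt]
 \displaystyle\frac1b\int_0^{h_\ast}\psi_\ast\bigl(bw_\ast(z)\bigr)\dd z,&\text{if $\psi_\ast$ is concave on $(0,\infty)$}.
 \end{cases}
\]
\end{proposition}

With convex rates, many small mistakes are likelier than a few large ones. A launch then proceeds from the cheapest institution upward, and the formula has the same form as in a homogeneous population \citep{Sandholm}. With concave rates, a few large mistakes are likelier. Some expensive institutions enter first, and their presence lets cheaper ones follow without loss. The first formula slices the barrier vertically and the second slices it horizontally. For logit both give its area.

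\section{Revision and long-run selection}\label{sec:selection}

\subsection{Stationary selection under a general rule}

The two resistances take over the role that the potential plays under logit choice.

\begin{theorem}[Selection threshold]\label{thm:main}
Suppose Assumptions~\ref{ass:costs} and~\ref{ass:rule} hold.
\begin{enumerate}
\item The difference $R_\dn-R_\up$ is continuous and strictly increasing on $(b_f,\infty)$, and it has a unique zero $b_\psi$ there.
\item Fix $b>0$. Let $S=\{0\}$ if $b<b_\psi$, $S=\{0,A_+(b)\}$ if $b=b_\psi$, and $S=\{A_+(b)\}$ if $b>b_\psi$. For every $\delta>0$ there are $\kappa,\eta_0>0$ and $n_0$ such that
\[
 \mu_{n,\eta}\Bigl(\min_{A\in S}|A_n-A|>\delta\Bigr)\le e^{-\kappa n}
 \qquad\text{for all }n\ge n_0,\ \eta\le\eta_0.
\]
\item For $b>b_f$, in the joint limit,
\[
 \frac\eta n\log\frac{\mu_{n,\eta}(A_n>A_-)}{\mu_{n,\eta}(A_n\le A_-)}
 \longrightarrow R_\dn(b)-R_\up(b).
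\]
\end{enumerate}
\end{theorem}

Every admissible rule thus leaves an interval $(b_f,b_\psi)$ in which a network is feasible but is not selected. By Proposition~\ref{prop:closed}, the thresholds of the standard rules solve
\[
 \text{logit: }\int_0^{A_+}G\dd A=0,\qquad
 \text{probit: }\int_0^{A_+}G\,|G|\dd A=0,\qquad
 \text{mutation: }h_\up=h_\dn.
\]
The first equation gives $b_\psi=b_p$ and recovers the selection result of Dong and Wu. The last differs from the familiar comparison of basin sizes in a homogeneous population. A launch needs mutations by only a share $h_\up/b<A_-$ of institutions, because the rest of the critical mass joins voluntarily.

\subsection{Waiting times}

Stationary selection depends on the difference between the resistances. Their levels determine how long each outcome lasts.

\begin{theorem}[Launch and collapse]\label{thm:times}
Suppose Assumptions~\ref{ass:costs} and~\ref{ass:rule} hold and $b>b_f$. Take any initial profiles whose shares converge to $A_0\ne A_-$. If $A_0<A_-$, let $\tau$ be the first time that $A_n\ge\bar A$, for a fixed $\bar A\in(A_-,A_+)$, and put $R=R_\up(b)$. If $A_0>A_-$, let $\tau$ be the first time that $A_n\le\bar A$, for a fixed $\bar A\in(0,A_-)$, and put $R=R_\dn(b)$. Then $R>0$ and, in the joint limit,
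\[
 \frac\eta n\log\E[\tau]\to R,\qquad \frac\eta n\log\tau\to R\ \text{ in probability}.
\]
\end{theorem}

Between $b_f$ and $b_\psi$, an established benchmark survives for a time of exponential order $nR_\dn/\eta$. Once it is lost, the wait for its return is exponentially longer still. Neither exponent depends on which institutions form the initial user base.

\subsection{How far the threshold can move}

Without some symmetry, the threshold can be anywhere above $b_f$. Multiplying $\psi_\up$ by a positive constant multiplies $R_\up$ by that constant and leaves $R_\dn$ unchanged. For unbiased rules the range is much narrower, whether or not the mistake rate is convex or concave.

\begin{theorem}[Sharp bounds across rules]\label{thm:bounds}
Under Assumptions~\ref{ass:costs} and~\ref{ass:rule}, every unbiased rule satisfies
\[
 \max\Bigl\{b_f,\ \frac45\,b_p\Bigr\}<b_\psi<\min\Bigl\{2b_f,\ \frac43\,b_p\Bigr\}.
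\]
Each constant is best possible. As $F$ ranges over the distributions in Assumption~\ref{ass:costs}, the ratio $b_\psi/b_p$ under uniform mutation has infimum $4/5$ and supremum $4/3$. The ratio $b_\psi/b_f$ under logit has infimum $1$ and supremum $2$.
\end{theorem}

The reason is geometric. If one barrier fits strictly inside the other, it has the smaller resistance under every unbiased rule. At the threshold, therefore, neither can fit inside the other. Single-peakedness then limits how much their areas can differ, and the areas determine $b_p$. The extreme ratios to $b_p$ arise when half the institutions have nearly the same cost and the other half are spread evenly on one side of it.

\section{Debt corridors and transfers under an unknown rule}\label{sec:policy}

Dong and Wu let quality $b(x)$ depend on the debt stock $x$. When $b(x)$ is single-peaked, each quality requirement defines a corridor of debt levels. Theorem~\ref{thm:bounds} gives a corridor that can be computed from $F$ and the quality schedule alone.

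\begin{corollary}[A corridor for all unbiased rules]\label{cor:corridor}
Under Assumptions~\ref{ass:costs} and~\ref{ass:rule}, every unbiased rule selects high adoption in the joint limit if $b(x)\ge\min\{2b_f,4b_p/3\}$. Every such rule selects nonadoption if $b(x)\le\max\{b_f,4b_p/5\}$.
\end{corollary}

They also study a full matching transfer, financed by lump-sum taxes, which doubles each adopter's network benefit. Net surplus is $bA^2-\Ccal(A)=\Pcal(A;2b)$. It is maximized at $0$ when $b$ is below $b_w=b_p/2$, and at $A_+(2b)$ when $b$ is above it. Under logit the transfer implements this optimum. Our results show how much of that conclusion carries over to other rules.

\begin{corollary}[The full matching transfer]\label{cor:transfer}
Under Assumptions~\ref{ass:costs} and~\ref{ass:rule}, the full transfer makes stationary adoption converge to the surplus-maximizing share in the joint limit if $b$ lies outside the closed interval with endpoints $b_w$ and $b_\psi/2$. It fails to do so in the interior of that interval. In particular, it succeeds under every unbiased rule if $b\ge\min\{b_f,4b_w/3\}$ or $b\le\max\{b_f/2,4b_w/5\}$.
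\end{corollary}

Thus, whenever a network is feasible without support, the transfer selects the efficient share under every unbiased rule. Among these rules, the form of mistakes matters for this policy only at qualities near $b_w$.

\section{Conclusion}

The gap between feasibility and long-run selection does not depend on logit choice. For every rule considered here it is governed by the cheapest orders in which institutions can enter and leave. When mistakes are unbiased, the logit threshold is accurate within the factors $4/5$ and $4/3$.

The analysis assumes that all institutions use the same rule. It determines exponents but not prefactors, so it does not give the weights of the two outcomes at $b=b_\psi$. It also leaves open the exact threshold at a fixed noise level.

\appendix
\section{Proofs}\label{app}

\subsection{Barriers and their transport costs}

Fix $b>0$ and a mistake rate $\psi$. For a continuous function $q$ on $[0,\ell]$ with $\ell>0$, and for a list $v=(v_1,\dots,v_k)$, define
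\[
 T(q)=\inf_{\pi\in\Pi([0,\ell])}\int\psi(q(u)-bt)\dd\pi,\qquad
 T_n(v)=\frac1n\min_\rho\sum_{j=1}^k\psi\Bigl(v_{\rho(j)}-\frac{b(j-1)}n\Bigr),
\]
where $\rho$ ranges over permutations. For $b>b_f$, put
\[
 q_\up(u)=Q(u),\quad \ell_\up=A_-,\qquad
 q_\dn(u)=bA_+-Q(A_+-u),\quad \ell_\dn=A_+-A_-.
\]
Then $R_\ast=T(q_\ast)$ with $\psi=\psi_\ast$. For collapse, this follows by replacing $(t,u)$ with $(A_+-t,A_+-u)$.

We call these two functions \emph{barriers}. Each is continuous and strictly increasing, with $q(0)=0$ and $q(\ell)=b\ell$. Its gap $\Gamma(u)=q(u)-bu$ equals $G(u)$ for launch and $-G(A_+-u)$ for collapse. The derivative $G'=1/f(Q)-b$ has at most two zeros by Assumption~\ref{ass:costs}, and Rolle's theorem puts one in each of $(0,A_-)$ and $(A_-,A_+)$. So $\Gamma$ rises strictly from zero to its height $h$ at some $u^*$, then falls strictly to zero. Also $u^*+h/b=q(u^*)/b<\ell$.

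\begin{lemma}[Approximation]\label{lem:approx}
Let $q$ be continuous on $[0,\ell]$.
\begin{enumerate}
\item For $0\le\varepsilon\le b\ell$, we have $T(q)\le T(q+\varepsilon)\le T(q)+(\varepsilon/b)\,\psi(\max q+\varepsilon)$.
\item For every $\gamma>0$ there is $\xi>0$ such that $|T_n(v)-T(q)|\le\gamma$ whenever $1/n$, $|k/n-\ell|$ and $\max_i|v_i-q(i\ell/k)|$ are all at most $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first inequality holds because $\psi$ is nondecreasing. For the second, take any plan and replace $t$ by $t+\varepsilon/b$ modulo $\ell$. The marginals are preserved. Mass that does not wrap around costs the same under $q+\varepsilon$ as it did under $q$. The remaining mass is $\varepsilon/b$, and it costs at most $\psi(\max q+\varepsilon)$ per unit.

For (ii), divide $[0,\ell]$ into $k$ equal cells and fix $\varepsilon>0$. If $\xi$ is small, then $q(u)-bt$ is within $\varepsilon$ of $v_i-b(j-1)/n$ whenever $u$ is in cell $i$ and $t$ is in cell $j$. A permutation defines a plan by matching cells. Conversely, the masses that a plan gives to pairs of cells form $\ell/k$ times a doubly stochastic matrix. By Birkhoff's theorem, that matrix is an average of permutation matrices. Hence
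\[
 T(q-\varepsilon)\le\frac{\ell n}k\,T_n(v)\le T(q+\varepsilon).
\]
Now apply (i), noting that $\ell n/k\to1$ as $\xi\to0$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:compare}
Let $q\ge0$ on $[0,\ell]$ and $\tilde q$ on $[0,\tilde\ell]$ be continuous and nondecreasing. Suppose $s,\varepsilon\ge0$ satisfy $s+\ell+\varepsilon/b\le\tilde\ell$ and
\[
 \tilde q(s+u)\ge q(u)+bs+\varepsilon\qquad(0\le u\le\ell).
\]
Then $T(\tilde q)\ge T(q)+b^{-1}\int_0^\varepsilon\psi(y)\dd y$.
\end{lemma}

\begin{proof}
Let $\tilde v_i=\tilde q(i/n)$ for $i\le\lfloor\tilde\ell n\rfloor$. Put $m=\lceil sn\rceil$, $r=\lfloor\varepsilon n/b\rfloor$ and $k=\lfloor\ell n\rfloor-1$, so that $m+r+k\le\lfloor\tilde\ell n\rfloor$. In any ordering of $\tilde v$, consider the first $r+k$ entries whose index exceeds $m$. The $j$th of them has at most $m+j-1$ predecessors in the full ordering, and its value is at least $bs+\varepsilon$. So the first $r$ of them contribute at least $\sum_{j=1}^r\psi(\varepsilon-bj/n)$ to the sum.

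Among the next $k$, the $i$th smallest value is at least $\tilde v_{m+i}\ge q(i/n)+bs+\varepsilon$. Since $b(m+r)/n\le bs+\varepsilon+b/n$, these entries contribute at least $nT_n(v)$, where $v_i=q(i/n)-b/n$. All other terms are nonnegative. Divide by $n$, let $n\to\infty$, and use Lemma~\ref{lem:approx}(ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
Drop the subscript $\ast$. If $\psi$ is convex, then for $v\le v'$ and $y\le y'$,
\[
 \psi(v-y)+\psi(v'-y')\le\psi(v'-y)+\psi(v-y').
\]
The increasing order is therefore optimal in $T_n$, and Lemma~\ref{lem:approx}(ii) gives $T(q)=\int_0^\ell\psi(\Gamma(u))\dd u$.

Now let $\psi$ be concave on $(0,\infty)$. For $y\in[0,b\ell]$, set
\[
 H(y)=y-bq^{-1}(y)=\Gamma(q^{-1}(y)).
\]
For $0\le z<h$, the set $\{H>z\}$ is the image under $q$ of the interval $\{\Gamma>z\}$. Its length is $bw(z)$, because $\Gamma$ takes the same value at both ends of that interval.

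A plan is the same as a coupling of the measures $\mathrm dy/b$ and $\mathrm dq^{-1}(y)$, which are the distributions of $bt$ and $q(u)$. Their difference is $\mathrm dH/b$. Its positive and negative parts are the images of $\mathrm dz/b$ on $(0,h)$ under the left and right endpoints of $\{H>z\}$. Leave the common mass in place, and match each left endpoint to the right endpoint at the same level. This plan costs $b^{-1}\int_0^h\psi(bw(z))\dd z$.

For the lower bound, take any plan $\pi$ and any $r\in(0,b\ell]$. Let $J$ be the set of the form $\{H>z\}$ that has length $r$. Then $\min\{(q(u)-bt)_+,r\}$ is at least the length of $J\cap[bt,q(u))$. The marginals give $\pi(bt\le y<q(u))\ge H(y)/b$. Therefore
\[
 \int\min\{(q(u)-bt)_+,r\}\dd\pi\ge\frac1b\int_JH(y)\dd y
 =\frac1b\int_0^h\min\{bw(z),r\}\dd z.
\]
Dividing by $r$ and letting $r\downarrow0$ also gives $\pi(q(u)>bt)\ge h/b$. By concavity, for $d\le b\ell$,
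\[
 \psi(d)=\psi(0+)\mathbf 1\{d>0\}+\int_{(0,b\ell]}\min\{d_+,r\}\,\nu(\mathrm dr),
\]
where $\nu\ge0$ is defined by $\nu((r,b\ell])=\psi'(r+)$ for $0<r<b\ell$. Integrating the preceding bounds shows that $\pi$ costs at least as much as the plan above.
\end{proof}

\subsection{Existence and uniqueness of the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
\emph{Step 1: size.}
For either barrier, every plan gives mass at least $h/(2b)$ to the set $\{u\ge u^*,\ t\le u^*+h/(2b)\}$. On this set $q(u)-bt\ge h/2$. The diagonal plan supplies an upper bound, so
\begin{equation}\label{eq:size}
 0<\frac{h_\ast}{2b}\,\psi_\ast(h_\ast/2)\le R_\ast(b)\le\ell_\ast\,\psi_\ast(h_\ast).
\end{equation}

\emph{Step 2: continuity.}
Rescale $[0,\ell]$ to $[0,1]$. The argument of $\psi$ becomes $q(\ell u)-b\ell t$, which is jointly continuous in $(b,t,u)$. Fix $b_0>b_f$ and $\varepsilon>0$. For $b$ near $b_0$, the number $R_\ast(b)\ell_\ast(b_0)/\ell_\ast(b)$ thus lies between the values $T(q_\ast-\varepsilon)$ and $T(q_\ast+\varepsilon)$ computed at $b_0$. Lemma~\ref{lem:approx}(i) gives continuity.

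\emph{Step 3: monotonicity.}
Let $b'>b>b_f$, and mark the equilibria at $b'$ with primes. Replacing $b'$ by $b$ in the integrand of $R_\up(b')$ can only raise it. Lemma~\ref{lem:compare} with $s=\varepsilon=0$ then gives $R_\up(b')\le R_\up(b)$.

For collapse, put $\varepsilon=(b'-b)A_-'>0$. Since $b't\ge bt+\varepsilon$ for $t\ge A_-'$, we have $R_\dn(b')\ge T(\tilde q)$, computed at quality $b$, where
\[
 \tilde q(u)=bA_+'+\varepsilon-Q(A_+'-u),\qquad\tilde\ell=A_+'-A_-'.
\]
With $s=A_+'-A_+$, we have $\tilde q(s+u)=q_\dn(u)+bs+\varepsilon$. The length condition in Lemma~\ref{lem:compare} reduces to $b'A_-'\le bA_-$. This is $Q(A_-')\le Q(A_-)$, which holds. Hence $R_\dn(b')>R_\dn(b)$.

\emph{Step 4: change of sign.}
By \eqref{eq:size}, $R_\dn(b)\le(A_+-A_-)\psi_\dn(b)\to0$ as $b\downarrow b_f$, and $R_\up(b)\le A_-\psi_\up(Q(A_f))\to0$ as $b\to\infty$. In each limit the other resistance stays bounded away from zero, by Steps 1 and 3.
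\end{proof}

\subsection{Relaxation and barrier crossing}

In this subsection $b>b_f$ is fixed. A statement holds \emph{eventually} if it holds for all $n\ge n_0$ and $\eta\le\eta_0$, for some $n_0$ and $\eta_0>0$. We begin with three observations.

First, the process is monotone. Run two copies with the same clocks, and at each ring let the institution adopt if a common uniform draw is below $\sigma_\eta(g_i)$. Coordinatewise order between the profiles is preserved. This remains true if the higher copy has a higher quality.

Second, the mistake rates are locally uniform in the following sense. Given $K,\delta,\gamma>0$, eventually
\begin{equation}\label{eq:uniform}
 \psi_\up(d-\delta)-\gamma\le-\eta\log\sigma_\eta(-d)\le\psi_\up(d+\delta)+\gamma
 \qquad(|d|\le K).
\end{equation}
The same holds for $\psi_\dn$ and $1-\sigma_\eta(d)$. Indeed, the middle term is monotone in $d$ and converges to $\psi_\up(d)$ at every $d\ne0$. It suffices to bracket $d$ by points of a finite grid of mesh $\delta$ that avoids zero.

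Third, let $N=\lfloor A_+n\rfloor$. We have $|F(c_i)-i/n|\le\sup|F_n-F|$, and $Q$ is uniformly continuous on compact subsets of $[0,1)$. Hence
\begin{equation}\label{eq:quantile}
 \max_{i\le N}|c_i-Q(i/n)|\to0.
\end{equation}

Let $\ba^+$ be the profile in which exactly institutions $1,\dots,N$ adopt, and let $D_n=\frac1n\sum_i|a_i-a_i^+|$. For $0<\delta<\frac14\min\{A_-,A_+-A_-\}$, define
\begin{align*}
 B_0&=\{A_n\le\delta\},& V_0&=\{A_n\le A_--\delta\},\\
 B_+&=\{D_n\le\delta\},& V_+&=\{A_n\ge A_-+\delta\}.
\end{align*}
Eventually $B_0\subset V_0$ and $B_+\subset V_+$.

\begin{lemma}[Relaxation]\label{lem:relax}
For each such $\delta$ there are $t_0\ge1$ and $\kappa>0$ for which the following holds eventually, with $t_1=2t_0+1$. From any profile in $V_0$, with probability at least $1-e^{-\kappa n}$, the process lies in $B_0$ throughout $[t_0,t_1]$ and satisfies $A_n<A_-$ throughout $[0,t_1]$. The same holds with $V_+$, $B_+$ and $A_n>A_-$.
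\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and let $n\ge b/\varepsilon$. Treat separately the institutions with $|c_i-bA_n|\le2\varepsilon$. At every profile this gives
\[
 \frac1n\sum_i\bigl|\sigma_\eta(g_i)-\mathbf 1\{c_i\le bA_n\}\bigr|
 \le\sigma_\eta(-\varepsilon)+1-\sigma_\eta(\varepsilon)+4\varepsilon\max f+2\sup|F_n-F|.
\]
So the left side tends to zero in the joint limit, uniformly in the profile. The drifts of $A_n$ and $D_n$ are $\frac1n\sum_i\sigma_\eta(g_i)-A_n$ and $\frac1n\sum_i|\sigma_\eta(g_i)-a_i^+|-D_n$. They therefore differ by a uniformly vanishing amount from the Lipschitz vector field
\[
 \dot A=F(bA)-A,\qquad \dot D=|F(bA)-A_+|-D.
\]

The sign of $\dot A$ is that of $-G(A)$. Solutions with $A(0)\le A_--\delta$ stay in that range and tend to zero. Solutions with $A(0)\ge A_-+\delta$ stay in that range and tend to $A_+$. Scalar solutions cannot cross, so both limits are uniform in the initial point. In the second case $D(t)\to0$ uniformly as well, since $F(bA_+)=A_+$. Choose $t_0\ge1$ such that, for $t\ge t_0$, we have $A(t)\le\delta/2$ in the first case and $D(t)\le\delta/2$ in the second.

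Let $M$ be the martingale part of $A_n$ or $D_n$. Jumps have size at most $1/n$ and total rate at most $n$. Thus $\exp\{\pm\lambda nM_t-nt(e^\lambda-1-\lambda)\}$ is a supermartingale for $\lambda>0$, and
\[
 \Prob\Bigl(\sup_{t\le t_1}|M_t|>\zeta\Bigr)
 \le2\exp\bigl\{-n\bigl[\lambda\zeta-t_1(e^\lambda-1-\lambda)\bigr]\bigr\}.
\]
For each $\zeta>0$ the bracket is positive when $\lambda$ is small. Choose $\zeta$ small. Outside these events, Gronwall's inequality eventually keeps $(A_n,D_n)$ within $\delta/2$ of the solution with the same initial point throughout $[0,t_1]$.
\end{proof}

An \emph{excursion} from $B_0$ starts at a profile in $B_0$ and ends at the first of the times $t_1,2t_1,\dots$ at which the process is in $B_0$. Excursions from $B_+$ are defined in the same way.

\begin{lemma}[Crossing]\label{lem:cross}
For every $\gamma>0$ and every sufficiently small $\delta$, the following hold eventually.
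\begin{enumerate}
\item From every profile,
\[
 \Prob(\ba(t_1)\in B_+)\ge e^{-n(R_\up+\gamma)/\eta},\qquad
 \Prob(\ba(t_1)\in B_0)\ge e^{-n(R_\dn+\gamma)/\eta}.
\]
\item From every profile outside $V_+$, we have $\Prob(\ba(t_1)\in B_0)\ge e^{-n\gamma/\eta}$.
\item An excursion from any profile in $B_0$ leaves $V_0$ with probability at most $e^{-n(R_\up-\gamma)/\eta}$. An excursion from any profile in $B_+$ leaves $V_+$ with probability at most $e^{-n(R_\dn-\gamma)/\eta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to prove the bounds with $3\gamma$ in place of $\gamma$. We use four lists $v$ below. Each has $k/n=\ell_\ast+O(\delta)$, and its entries are $c_i+O(\delta)$ for launch or $bA_+-c_{N+1-i}+O(\delta)$ for collapse. By \eqref{eq:quantile} and Lemma~\ref{lem:approx}(ii), if $\delta$ is small, each list eventually satisfies
\begin{equation}\label{eq:lists}
 |T_n(v)-R_\ast|\le\gamma,
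\end{equation}
where $T_n$ is computed with $\psi_\ast$.

\emph{Step 1: scheduling.}
Prescribing an exact order for $k$ revisions would cost a factor $1/k!$, which is too much when $\eta$ vanishes slowly. We prescribe the order only in blocks. Split an ordered list of $k\le n$ institutions into $m\le\lceil1/\delta\rceil$ consecutive blocks of size at most $\lceil\delta n\rceil$. Split a unit time interval into $m$ equal slots. Require that each listed institution revise exactly once, in the slot of its block, and that no other institution revise. This event has probability
\[
 e^{-n}m^{-k}\ge(e\lceil1/\delta\rceil)^{-n}=e^{-o(n/\eta)}.
\]
On this event, the $j$th listed institution revises after at least $j-1-\delta n$ of the others.

\emph{Step 2: launch.}
Let $k=\lceil(A_-+\delta)n\rceil$ and $v_i=c_i+(b+1)\delta$. Schedule institutions $1,\dots,k$ during $[0,1]$ in an order $\rho$ that attains $T_n(v)$. If all earlier movers adopt, the $j$th listed institution has gain at least $b(j-1)/n-b\delta-c_{\rho(j)}$. By \eqref{eq:uniform}, all $k$ adopt with conditional probability at least $e^{-n(T_n(v)+\gamma)/\eta}$. The profile is then in $V_+$. By Lemma~\ref{lem:relax}, it is in $B_+$ after a further time $2t_0$ with probability at least $1/2$. Together with \eqref{eq:lists}, this proves the first bound in (i).

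\emph{Step 3: collapse.}
By monotonicity we may start from full adoption. With probability at least $1/2$, the profile at time $t_0$ is in $B_+$. Let $k=\lceil(A_+-A_-+2\delta)n\rceil$ and $v_i=bA_+-c_{N+1-i}+(2b+1)\delta$. During the next unit of time, schedule the institutions $N+1-i$, $i\le k$, in an order $\rho$ that attains $T_n(v)$. If all earlier movers choose nonadoption, the $j$th listed institution faces at most $N+2\delta n-(j-1)$ adopters. Its gain is then at most $v_{\rho(j)}-\delta-b(j-1)/n$. So all $k$ choose nonadoption with conditional probability at least $e^{-n(T_n(v)+\gamma)/\eta}$. At most $N+\delta n-k\le(A_--\delta)n$ adopters remain. Applying Lemma~\ref{lem:relax} over the remaining time $t_0$ completes (i).

From a profile outside $V_+$, the exit of at most $\lceil2\delta n\rceil$ adopters leads to $V_0$. Schedule them during $[0,1]$. Gains never exceed $b$, so eventually each exits with probability at least $1-\sigma_\eta(b)\ge e^{-(\psi_\dn(b)+1)/\eta}$. Lemma~\ref{lem:relax} then gives (ii) when $\delta$ is small.

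\emph{Step 4: long excursions.}
Let $L=\lceil\eta^{-2}\rceil$ and $\bar t=Lt_1$. Suppose that by time $\bar t$ an excursion from $B_0$ has neither ended nor left $V_0$. Then the event in Lemma~\ref{lem:relax} has failed in $L$ consecutive periods. By the Markov property this has probability at most $e^{-\kappa n/\eta^2}$, which is negligible relative to the bounds in (iii). The same applies to $B_+$ and $V_+$. It remains to bound the probability of leaving by time $\bar t$.

\emph{Step 5: leaving $V_0$ by time $\bar t$.}
Start in $B_0$. To leave $V_0$, at least $k=\lfloor(A_--2\delta)n\rfloor$ initial nonadopters must adopt at some time. Fix distinct initial nonadopters $i_1,\dots,i_k$. Let $p_j(t)$ be the probability that the first $j$ initial nonadopters ever to adopt are $i_1,\dots,i_j$, in that order, and that all have done so by time $t$.

While exactly $j-1$ initial nonadopters have ever adopted, there are at most $\delta n+j-1$ adopters, whatever reversals have occurred. So $i_j$ adopts at rate at most
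\[
 r_j=\sigma_\eta\bigl(b\delta+b(j-1)/n-c_{i_j}\bigr).
\]
Hence $p_j(t)\le r_j\int_0^tp_{j-1}(s)\dd s$ with $p_0=1$, and $p_k(\bar t)\le(\bar t^{\,k}/k!)\prod_jr_j$.

Replace the $i$th smallest of the indices $i_1,\dots,i_k$ by $i$. This weakly raises every $r_j$. By \eqref{eq:uniform},
\[
 \prod_jr_j\le e^{-n(T_n(v)-\gamma)/\eta},\qquad v_i=c_i-(b+1)\delta.
\]
There are at most $n^k$ sequences, and $n^k\bar t^{\,k}/k!\le(e\bar t)^n=e^{o(n/\eta)}$ because $\eta\log\bar t\to0$. With \eqref{eq:lists} and Step 4, this proves the first bound in (iii).

\emph{Step 6: leaving $V_+$ by time $\bar t$.}
Start in $B_+$. At least $N-\delta n$ of the institutions $1,\dots,N$ adopt initially. To leave $V_+$, at least $k=\lfloor(A_+-A_--2\delta)n\rfloor$ of these must exit at some time. While exactly $j-1$ of them have ever exited, each of the rest faces at least $N-\delta n-j$ other adopters. Eventually this is at least $(A_+-2\delta)n-(j-1)$. So institution $i_j$ in this group first exits at rate at most
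\[
 r_j=1-\sigma_\eta\bigl(bA_+-2b\delta-b(j-1)/n-c_{i_j}\bigr).
\]
Replacing the $i$th largest index by $N+1-i$ weakly raises every $r_j$. The calculation in Step 5 now applies with $v_i=bA_+-c_{N+1-i}-(2b+1)\delta$.
\end{proof}

\subsection{Stationary probabilities and waiting times}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
First let $b>b_f$. Fix $\gamma>0$, take $\delta$ small enough for Lemma~\ref{lem:cross}, and write $\mu=\mu_{n,\eta}$. The process sampled at multiples of $t_1$ is an irreducible finite chain with invariant distribution $\mu$. For disjoint sets $B$ and $W$, the restriction of $\mu$ to $B\cup W$ is invariant for that chain observed on its visits to $B\cup W$. The flows between the two sets therefore balance:
\begin{multline*}
 \sum_{\ba\in W}\mu(\ba)\,\Prob_\ba(\text{the next visit to $B\cup W$ is in }B)\\
 =\sum_{\ba\in B}\mu(\ba)\,\Prob_\ba(\text{the next visit to $B\cup W$ is in }W).
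\end{multline*}
Take $(B,W)$ to be $(B_0,V_0^c)$, $(B_+,V_+^c)$ and $(B_0,V_0^c\cap V_+^c)$ in turn. Bound the left side below by Lemma~\ref{lem:cross}(i) or (ii), and the right side above by Lemma~\ref{lem:cross}(iii). Eventually,
\begin{align}
 \mu(V_0^c)&\le\mu(B_0)\,e^{n(R_\dn-R_\up+2\gamma)/\eta},\label{eq:f1}\\
 \mu(V_+^c)&\le\mu(B_+)\,e^{n(R_\up-R_\dn+2\gamma)/\eta},\label{eq:f2}\\
 \mu(V_0^c\cap V_+^c)&\le e^{-n(R_\up-2\gamma)/\eta}.\label{eq:f3}
\end{align}
We have $B_0\subset\{A_n\le A_-\}\subset V_+^c$ and $B_+\subset\{A_n>A_-\}\subset V_0^c$. Since $\gamma$ is arbitrary, \eqref{eq:f1} and \eqref{eq:f2} prove (iii).

Stationarity and Lemma~\ref{lem:relax} give
\begin{gather*}
 \mu(B_0^c)\le\mu(V_0^c)+e^{-\kappa n},\qquad
 \mu(B_+^c)\le\mu(V_+^c)+e^{-\kappa n},\\
 \mu(B_0^c\cap B_+^c)\le\mu(V_0^c\cap V_+^c)+e^{-\kappa n}.
\end{gather*}
Use \eqref{eq:f1} if $b<b_\psi$, \eqref{eq:f2} if $b>b_\psi$, and \eqref{eq:f3} if $b=b_\psi$. In each case choose $\gamma$ so that the exponent is negative. On $B_+$ we have $|A_n-A_+|\le\delta+1/n$, and $\delta$ can be arbitrarily small. This proves (ii) for $b>b_f$, after reducing $\kappa$.

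If $b\le b_f$, choose $b'\in(b_f,b_\psi)$. By the monotone coupling, stationary adoption at $b$ is stochastically smaller than at $b'$. The bound at $b'$ therefore applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:times}]
Positivity is in \eqref{eq:size}. Let $A_0<A_-$ and fix $\gamma>0$. Take $\delta$ small enough that Lemma~\ref{lem:cross} applies and that, eventually, the initial profile is in $V_0$ and $B_+\subset\{A_n\ge\bar A\}$. By Lemma~\ref{lem:cross}(i), applied in successive periods,
\[
 \E[\tau]\le t_1e^{n(R_\up+\gamma)/\eta}.
\]
By Lemma~\ref{lem:relax}, with probability at least $1-e^{-\kappa n}$ the process is in $B_0$ at time $t_1$ and has not yet reached $A_-$. After that, it can reach $\bar A$ only during an excursion that leaves $V_0$. At most $t$ excursions begin in $[t_1,t]$. So Lemma~\ref{lem:cross}(iii) gives
\[
 \Prob(\tau\le t)\le e^{-\kappa n}+t\,e^{-n(R_\up-\gamma)/\eta}.
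\]
This tends to zero at $t=e^{n(R_\up-2\gamma)/\eta}$. The two displays and Markov's inequality give both limits. For $A_0>A_-$, exchange $(B_0,V_0,R_\up)$ with $(B_+,V_+,R_\dn)$.
\end{proof}

\subsection{Bounds for unbiased rules}

\begin{lemma}[Neither barrier contains the other]\label{lem:fit}
Let the rule be unbiased and $b=b_\psi$. Let $q$ be either barrier, with length $\ell$ and height $h$, and let $\tilde\Gamma$ be the gap of the other. Then the interval $\{\tilde\Gamma>h\}$ has length at most $\ell-h/b$.
\end{lemma}

\begin{proof}
Write $\tilde q$ and $\tilde\ell$ for the other barrier and its length, and put $r=\ell-h/b>0$. If the claim fails, then $\tilde\Gamma\ge h+\varepsilon$ on some interval $[s,s+r]$, with $\varepsilon>0$. For $0\le u\le r$,
\[
 \tilde q(s+u)\ge b(s+u)+h+\varepsilon\ge q(u)+bs+\varepsilon.
\]
The first inequality at $u=r$ gives $\tilde q(s+r)\ge bs+b\ell+\varepsilon$. Since $\tilde q\le b\tilde\ell$, this implies $s+\ell+\varepsilon/b\le\tilde\ell$. Since $\tilde q$ is increasing and $q\le b\ell$, it also implies $\tilde q(s+u)\ge q(u)+bs+\varepsilon$ for $r\le u\le\ell$. Lemma~\ref{lem:compare} gives $T(\tilde q)>T(q)$. But the two resistances are equal at $b_\psi$.
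\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
In Steps 1--3, let $b=b_\psi$. Theorem~\ref{thm:main} gives $b>b_f$.

\emph{Step 1: the bound $2b_f$.}
Suppose $b\ge2b_f$. Then $bA_-=Q(A_-)<Q(A_f)\le bA_f/2$. For $A_f/2+h_\up/b<A\le A_f$, we have $-G(A)\ge bA-bA_f/2>h_\up$. Hence
\[
 w_\dn(h_\up)\ge A_f/2-h_\up/b>A_--h_\up/b,
\]
contrary to Lemma~\ref{lem:fit}.

\emph{Step 2: an area inequality.}
On $[0,A_+]$, let $\chi(u)$ be either $G(u)/b$ or $-G(A_+-u)/b$. In both cases $b\chi$ is the gap of one barrier on $[0,\ell]$, and $-b\chi$ is the reflected gap of the other on $[\ell,A_+]$. Moreover, $\chi(u)+u$ is increasing, so $\chi$ falls at rate at most one. We claim that
\begin{equation}\label{eq:area}
 \int_0^M\chi(u)\dd u>-\frac{M^2}8\qquad(0<M\le A_+).
\end{equation}

Put $\alpha=h/b<\ell$, where $h$ is the height of the first barrier. The bound on the slope gives $\int_0^\ell\chi>\alpha^2/2$, and $-\chi(u)\le u-\ell$ for $u\ge\ell$. If $M\le2\ell$, the integral in \eqref{eq:area} therefore exceeds $-(M-\ell)_+^2/2\ge-M^2/8$.

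Suppose $M>2\ell$. On $[\ell,M]$,
\[
 -\chi(u)\le\min\{u-\ell,\alpha\}+(-\chi(u)-\alpha)_+.
\]
The first term integrates to $\alpha(M-\ell)-\alpha^2/2$. By Lemma~\ref{lem:fit}, the second vanishes outside an interval of length at most $\ell-\alpha$. It starts from zero there and rises at rate at most one, so its integral is at most $(\ell-\alpha)^2/2$. Thus
\[
 \int_0^M\chi(u)\dd u>\alpha^2-\alpha(M-\ell)-\frac{(\ell-\alpha)^2}2.
\]
The right side is concave in $\ell$ on $[\alpha,M/2]$. Its values at the two endpoints are $2(\alpha-M/4)^2-M^2/8$ and $\alpha^2/2-M^2/8$. This proves \eqref{eq:area}.

\emph{Step 3: comparison with $b_p$.}
Note that $\Ccal(M)=bM^2/2+\int_0^MG$. With $\chi=G/b$, inequality \eqref{eq:area} extends to all $M<1$, because $G>0$ beyond $A_+$. Hence $\Ccal(M)>\frac38bM^2$ on $(0,1)$. The minimum in \eqref{eq:bp} is attained, so $b_p>\frac34b$. With the other choice of $\chi$ and $M=A_+$, we obtain $\Ccal(A_+)<\frac58bA_+^2$. Hence $b_p<\frac54b$.

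\emph{Step 4: approximating distributions.}
Consider the quantile functions
\[
 \text{(a) }Q_0(A)=\theta+A\ \ (\theta>0),\quad
 \text{(b) }Q_0(A)=\min\{1+4A,3\},\quad
 \text{(c) }Q_0(A)=\max\{1,4A-1\}.
\]
The first is a uniform law. The others put half their mass uniformly on $[1,3]$ and half at one endpoint.

Each is a weak limit of admissible distributions $F^{(m)}$, constructed as follows. Spread the atom, if any, uniformly over an interval of length $1/m$ just outside the endpoint. For large $m$ this gives a unimodal step density. Let $c^*$ be the midpoint of its highest step. Convolve with a smooth probability kernel supported in $[-1/(4m),1/(4m)]$. The result is nondecreasing below $c^*$ and nonincreasing above it. Finally, mix in the density $ce^{-c/c^*}/(c^*)^2$ with weight $1/m$. This density has mode $c^*$, so the mixture meets the conditions on $f$ in Assumption~\ref{ass:costs}.

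The quantile functions $Q^{(m)}$ converge to $Q_0$ uniformly on compact subsets of $(0,1)$, and so do their integrals $\Ccal^{(m)}$. We claim that
\[
 b_f^{(m)}\to\min_{0<A\le1}\frac{Q_0(A)}A,\qquad
 b_p^{(m)}\to\min_{0<A\le1}\frac2{A^2}\int_0^AQ_0(u)\dd u.
\]
Only lower bounds near the two endpoints need checking. On $[0,Q_0(0)/2]$ the density of $F^{(m)}$ is $O(1/m)$. So for any $K$ and large $m$, we have $Q^{(m)}(A)\ge\min\{KA,Q_0(0)/2\}$. Both ratios are then at least $K$ for $A\le Q_0(0)/(2K)$. For $A\ge1-\varepsilon$, they are at least $Q^{(m)}(1-\varepsilon)$ and $2\Ccal^{(m)}(1-\varepsilon)$, respectively. Taking $K$ large and $\varepsilon$ small proves the claim.

\emph{Step 5: sharpness.}
In case (a), $b_f^{(m)}\to1+\theta$ and $b_p^{(m)}\to1+2\theta$. Letting $\theta$ tend to zero and to infinity gives the ratios $1$ and $2$ under logit.

In cases (b) and (c), the minimum defining the limit of $b_p^{(m)}$ is attained at $A=1$. It equals $5$ and $3$, respectively. Now fix $b$ near $4$. In both cases $Q_0(A)-bA$ is negative at $A=9/10$. So for large $m$ we have $b>b_f^{(m)}$ and $A_-<9/10<A_+$. The heights under $F^{(m)}$ are then
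\[
 h_\up=\max_{A\le9/10}\bigl(Q^{(m)}(A)-bA\bigr),\qquad
 h_\dn=\max_{A<1}\bigl(bA-Q^{(m)}(A)\bigr).
\]
They converge to the corresponding maxima for $Q_0$, since monotonicity of $Q^{(m)}$ controls the endpoints. The limits of $(h_\up,h_\dn)$ are
\[
 \text{(b) }\bigl(\max\{1,3-b/2\},\ b-3\bigr),\qquad
 \text{(c) }\bigl(1,\ \max\{b/2-1,b-3\}\bigr).
\]
In both cases the limit of $h_\dn-h_\up$ has the sign of $b-4$. Under uniform mutation, $R_\ast=h_\ast/b$ by Proposition~\ref{prop:closed}. Theorem~\ref{thm:main}(i) therefore gives $b_\psi^{(m)}\to4$. The ratio $b_\psi^{(m)}/b_p^{(m)}$ tends to $4/5$ in case (b) and to $4/3$ in case (c).
\end{proof}

\subsection{Corridors and transfers}

\begin{proof}[Proof of Corollaries~\ref{cor:corridor} and~\ref{cor:transfer}]
Corollary~\ref{cor:corridor} follows from Theorem~\ref{thm:main}(ii) and the strict bounds in Theorem~\ref{thm:bounds}.

The full transfer replaces $b$ by $2b$ in every gain. Stationary adoption therefore tends to $0$ if $2b<b_\psi$ and to $A_+(2b)$ if $2b>b_\psi$. The surplus maximizer makes the same switch at $2b=b_p$. This proves the first two claims of Corollary~\ref{cor:transfer}. For the last, note that $b_\psi$ and $b_p$ both satisfy the bounds of Theorem~\ref{thm:bounds}, since logit is itself unbiased.
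\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Bena\"im and Weibull(2003)]{BW}
Bena\"im, M. and Weibull, J.~W. (2003). Deterministic approximation of stochastic evolution in games. \emph{Econometrica}, 71:873--903.

\bibitem[Bergin and Lipman(1996)]{BL}
Bergin, J. and Lipman, B.~L. (1996). Evolution with state-dependent mutations. \emph{Econometrica}, 64:943--956.

\bibitem[Bianchi et~al.(2009)]{BBI}
Bianchi, A., Bovier, A., and Ioffe, D. (2009). Sharp asymptotics for metastability in the random field Curie--Weiss model. \emph{Electronic Journal of Probability}, 14:1541--1603.

\bibitem[Blume(1993)]{Blume93}
Blume, L.~E. (1993). The statistical mechanics of strategic interaction. \emph{Games and Economic Behavior}, 5:387--424.

\bibitem[Blume(2003)]{Blume03}
Blume, L.~E. (2003). How noise matters. \emph{Games and Economic Behavior}, 44:251--271.

\bibitem[Como et~al.(2026)]{CFD}
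Como, G., Fagnani, F., and Durand, S. (2026). Intervention problems in the linear threshold model: A general formulation and new results. arXiv:2609.17146.

\bibitem[Cordasco et~al.(2015)]{CGRV}
Cordasco, G., Gargano, L., Rescigno, A.~A., and Vaccaro, U. (2015). Optimizing spread of influence in weighted social networks via partial incentives. arXiv:1512.06372.

\bibitem[Dong and Wu(2026)]{DW}
Dong, F. and Wu, F. (2026). Building a sovereign benchmark: The limits of private coordination. arXiv:2610.19516.

\bibitem[Ellison(2000)]{Ellison}
Ellison, G. (2000). Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. \emph{Review of Economic Studies}, 67:17--45.

\bibitem[Freidlin and Wentzell(1998)]{FW}
Freidlin, M.~I. and Wentzell, A.~D. (1998). \emph{Random Perturbations of Dynamical Systems}. Springer, second edition.

\bibitem[Juillet(2020)]{Juillet}
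Juillet, N. (2020). On a solution to the Monge transport problem on the real line arising from the strictly concave case. \emph{SIAM Journal on Mathematical Analysis}, 52:4783--4805.

\bibitem[Kandori et~al.(1993)]{KMR}
Kandori, M., Mailath, G.~J., and Rob, R. (1993). Learning, mutation, and long run equilibria in games. \emph{Econometrica}, 61:29--56.

\bibitem[McCann(1999)]{McCann}
McCann, R.~J. (1999). Exact solutions to the transportation problem on the line. \emph{Proceedings of the Royal Society A}, 455:1341--1380.

\bibitem[Mohammadi et~al.(2026)]{MFZ}
Mohammadi, S., Fong, Y., and Zhang, K. (2026). Heterogeneous risk-sensitive evolutionary learning in coordination games: Polarization, welfare loss, and intervention for efficiency. arXiv:2611.31568.

\bibitem[Neary(2012)]{Neary}
Neary, P.~R. (2012). Competing conventions. \emph{Games and Economic Behavior}, 76:301--328.

\bibitem[Sandholm(2010)]{Sandholm}
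Sandholm, W.~H. (2010). Orders of limits for stationary distributions, stochastic dominance, and stochastic stability. \emph{Theoretical Economics}, 5:1--26.

\bibitem[Sandholm and Staudigl(2016)]{SS}
Sandholm, W.~H. and Staudigl, M. (2016). Large deviations and stochastic stability in the small noise double limit. \emph{Theoretical Economics}, 11:279--355.

\bibitem[Staudigl(2012)]{Staudigl}
Staudigl, M. (2012). Stochastic stability in asymmetric binary choice coordination games. \emph{Games and Economic Behavior}, 75:372--401.

\bibitem[Young(1993)]{Young}
Young, H.~P. (1993). The evolution of conventions. \emph{Econometrica}, 61:57--84.

\end{thebibliography}
\end{document}
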